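# Agnostic Learning with $r$ Rounds of $\mathcal L_2$-Polynomial Regression: A Sharp Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regression is a standard way to agnostically learn concepts that are $\epsilon$-close to low-degree polynomials. With the square loss it needs a single batch of averages over the data, and Heidari and Szpankowski bound its error by $2\,\mathrm{opt}+3\epsilon$. With the absolute loss the error is $\mathrm{opt}+\epsilon$, but the usual solvers revisit the data many times.

This paper determines how far the factor 2 can be lowered with $r$ visits. We prove that no statistical query algorithm with $r$ rounds of adaptivity has a factor below $1+(\pi^2/16-o(1))/r^2$, or below $1+1/(4r^2)$ for any fixed $r$. The bound holds on the Boolean cube, for degree one, and against $2^{d^{\Omega(1)}}$ queries. We also show that $r$ weighted least-squares regressions attain the factor $\frac12\big(1+\sec\frac{\pi}{2r+1}\big)$, whatever the dimension and sample size. Hence the optimal factor is $1+(\pi^2/16+o(1))/r^2$, and reweighted least squares is optimal including the leading constant.

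## I. Introduction

The 0-1 loss is hard to minimize, so learning algorithms usually minimize a convex substitute. Suppose every concept in a class is within $\epsilon$, in $2$-norm, of a polynomial of degree $k$. Then $\mathcal L_1$-polynomial regression learns the class with error $\mathrm{opt}+\epsilon$ (Kalai et al., 2008). The cheaper $\mathcal L_2$ regression goes back to the low-degree algorithm of Linial et al. (1993). Heidari and Szpankowski (2023) studied it without distributional assumptions, both for juntas and for general approximated classes. For the latter, their Theorem 4 gives the bound $2\,\mathrm{opt}+3\epsilon$.

Least squares is cheap because it needs only a list of averages fixed in advance. These can be collected in one pass or merged across machines. It is natural to ask whether the factor 2 is the price of this convenience. Could a different list of averages give the factor 1? If not, how much does each further pass help?

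We answer both questions for all algorithms that access the data through approximate averages, that is, through statistical queries (SQ) (Kearns, 1998). No bounded number of rounds gives the factor 1. The excess over 1 decays as the inverse square of the number of rounds, and we find its leading constant.

### A. Summary of the Contributions

**A lower bound for every number of rounds:** Our main result places no restriction on the form of the queries, the running time or the output predictor.

**Theorem 1 (abbreviated).** *Fix $r$. Suppose an $r$-round SQ algorithm of polynomial complexity learns polynomially approximated concepts with error $\alpha\,\mathrm{opt}+O(\epsilon)+o(1)$. Then $\alpha\ge 1+\frac1{4r^2}$. Moreover, $\alpha\ge 1+\frac{\pi^2-o(1)}{16r^2}$ as $r\to\infty$.*

The proof has two parts. We first construct a *ladder*: a sequence of $r$ estimates of a concept, each consistent with the concept up to second moments, which together predict the label worse than the concept does. We then hide the ladder in the Boolean cube so that each round uncovers only one estimate.

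**Learning with reweighted least squares:** The lower bound is matched by an explicit algorithm.

**Theorem 2 (abbreviated).** *A fixed linear combination of $r$ weighted least-squares polynomials of degree $k$ gives a predictor with error at most $\frac12\big(1+\sec\frac{\pi}{2r+1}\big)\mathrm{opt}+2r\epsilon$.*

For example, eight regressions give a factor below $1.01$. Table I compares the bounds.

**Table I.** The factor multiplying $\mathrm{opt}$ for polynomially approximated concepts.

| Method | Rounds | Factor attained | Lower bound for all SQ algorithms (Thm. 1) |
|---|---|---|---|
| $\mathcal L_2$ regression with a random threshold (Heidari and Szpankowski, 2023) | 1 | 2 | 1.25 |
| Algorithm 1 | 1 | 1.5 | 1.25 |
| Algorithm 1 | 2 | 1.119 | 1.062 |
| Algorithm 1 | 3 | 1.055 | 1.027 |
| Algorithm 1 | $r\to\infty$ | $1+\frac{\pi^2+o(1)}{16r^2}$ | $1+\frac{\pi^2-o(1)}{16r^2}$ |
| $\mathcal L_1$ regression (Kalai et al., 2008) | unrestricted | 1 | |

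### B. Related Works

**Limits of regression.** Diakonikolas et al. (2021) show that $\mathcal L_1$ regression has essentially optimal SQ complexity under Gaussian inputs, with no restriction on adaptivity. Casacuberta et al. (2025) show that a predictor having the correct correlation with every concept cannot always be post-processed into an agnostic learner. Their result concerns post-processing of a given predictor, whereas ours allows arbitrary further queries.

**Adaptivity in statistical queries.** Kasiviswanathan et al. (2011) separate one round from two, using a key that must be learned before a useful query can be asked. Daniely and Feldman (2019) prove nonadaptive lower bounds from margin complexity. The closest work to ours is Dagan and Feldman (2020), who prove an exponential one-round lower bound for large-margin half-spaces. Both of the latter papers ask for bounds against several rounds. Their hard instances are noiseless, and in our problem one regression already solves the noiseless case.

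We borrow two devices from Dagan and Feldman: encoding a real number by biased bits with secret signs, and using rare large values to adjust moments. Moment matching for SQ bounds also appears in Diakonikolas et al. (2017). Revealing one hidden direction per round is familiar from lower bounds for local optimization oracles (Nemirovski, 1994). The new ingredients here are the ladders and a nested encoding that preserves approximation in $2$-norm.

**Iterated least squares.** Smoothing the absolute loss and accelerating gives an excess of order $1/r$ after $r$ steps (Nesterov, 2005). Ene and Vladu (2019) approximate $\mathcal L_1$ regression on $n$ examples within a factor $1+\gamma$ using $\tilde O(n^{1/3}\gamma^{-2/3}+\gamma^{-2})$ weighted regressions. These methods approximate the convex optimum. Algorithm 1 competes only with nearly Boolean polynomials, which is what learning requires, and uses $O(\gamma^{-1/2})$ regressions. Its analysis reflects the comparator about each least-squares solution, in the spirit of Peaceman and Rachford (1955). Its sine weights are the extremal vector of a discrete Wirtinger inequality (Fan et al., 1955).

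## II. Formulations and Main Results

**Model:** Let $D$ be any distribution of $(\mathbf X,Y)\in\{-1,1\}^d\times\{-1,1\}$. A predictor is a function $h$ with values in $[-1,1]$, read as predicting $1$ with probability $(1+h)/2$. Its 0-1 loss is $\mathcal L_D(h)=\frac12\mathbb E[1-Yh(\mathbf X)]$.

A statistical query is a function $\phi(\mathbf x,y)\in[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $\mathbb E_D[\phi]$. An *$r$-round algorithm* submits $r$ batches of queries and then outputs a predictor. Each batch may depend on earlier answers and on random coins.

**Notation:** $\mathcal P_k$ is the space of polynomials of degree at most $k$. It has dimension $N$ and is spanned by the monomials $\chi_J$ with $|J|\le k$. We write $\|f\|_{2,D}=\mathbb E_D[f^2]^{1/2}$ and $t_+=\max(t,0)$, and $\mathrm{clip}$ denotes projection onto $[-1,1]$.

**Approximated concepts:** For $\epsilon\in[0,1]$ and $B\in[1,\infty]$, let $\mathcal C(\epsilon,k,B)$ consist of all Boolean functions $c$ such that $\|c-p\|_{2,D}\le\epsilon$ for some $p\in\mathcal P_k$ whose coefficient vector has Euclidean norm at most $B$. Let $\mathrm{opt}$ be the least loss in this class.

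For $B=\infty$ this is the largest $(\epsilon,k)$-approximated class in the sense of Heidari and Szpankowski, so it is the benchmark of their Theorem 4. As in that theorem, the learner is given neither the input distribution nor a list of concepts. A finite $B$ serves only to control the effect of inexact answers.

### A. Warm-Up

Suppose that $c$ is itself in $\mathcal P_k$, and let $q$ be the least-squares polynomial. Put $z=(1-yq)/2$ and $b=\mathbf 1\{y\ne c\}$. The normal equations give $\mathbb E[z(z-b)]=0$. For every real $z$ and $b\in\{0,1\}$,
$$4z(z-b)+3b\ \ge\ (4z-1)_+=(1-2yq)_+ .$$
Also, every real function $p$ satisfies
$$\mathcal L_D(\mathrm{clip}\,p)\le\tfrac12\,\mathbb E(1-Yp)_+ . \tag{1}$$
Therefore $\mathrm{clip}(2q)$ has loss at most $\frac32\mathcal L_D(c)$. Theorem 2 extends this calculation to $r$ normal equations.

The calculation uses only first and second moments. Higher moments can be made uninformative, because a value $M$ occurring with probability $M^{-5/2}$ is negligible in $2$-norm but dominates the third moment. The lower bound uses this observation once per round.

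### B. A Lower Bound for $r$ Rounds

**Theorem 1.** *There are numbers $\underline\alpha_r$, with*
$$\underline\alpha_r\ge1+\frac1{4r^2}\quad\text{for all }r\ge1,\qquad \underline\alpha_r\ge1+\frac{\pi^2-o(1)}{16r^2}\quad\text{as }r\to\infty,$$
*that have the following property. For every $r$ and $1\le\alpha<\underline\alpha_r$ there is $\xi>0$ such that, for all large $d$, every $r$-round algorithm making at most $2^{d^\xi}$ queries of tolerance $2^{-d^\xi}$ has*
$$\mathcal L_D(h)\ge\alpha\,\mathrm{opt}+\xi$$
*with probability at least $1-d^{-\xi}$, for some distribution $D$ and some valid oracle. Here $\mathrm{opt}$ refers to $\mathcal C(d^{-\xi},1,1)$.*

The proof is in Section III-C.

### C. Learning with Reweighted $\mathcal L_2$-Polynomial Regression

Set
$$\theta=\frac{\pi}{2r+1},\qquad \sigma_j=\sin j\theta,\qquad \delta_j=\sigma_j-\sigma_{j-1},\qquad S=\sum_{j=1}^r\sigma_j^2,\qquad \overline\alpha_r=\frac{1+\sec\theta}{2}.$$
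In the algorithm below, $u_j,v_j,w_j,z_j,\rho_j$ are functions of the example $(\mathbf x,y)$. They can be recomputed from the polynomials found so far.

> **Algorithm 1: Reweighted $\mathcal L_2$ Regression**
>
> **Input:** Distribution $D$ (true or empirical), degree $k$, number of rounds $r$.
>
> Set $u_0=w_0=\rho_0=0$. For $j=1,\dots,r$:
>
> 1. At each example, let $R=\sqrt{\rho_{j-1}^2+\delta_j^2}$ and
> $$(u_j,v_j,w_j)=\kappa_j\big(R+|u_{j-1}+\rho_{j-1}|,\ R,\ R+|w_{j-1}-\rho_{j-1}|\big),$$
> where $\kappa_j=\kappa_j(\mathbf x,y)>0$ is chosen so that $u_jw_j=\sigma_j^2$.
> 2. Find $q_j\in\mathcal P_k$ minimizing $\mathbb E_D\big[\big(u_j-v_j+w_j\frac{1-Yq(\mathbf X)}2\big)^2\big]$.
> 3. Set $z_j=(1-yq_j(\mathbf x))/2$ and $\rho_j=2w_jz_j-v_j$.
>
> **Return** $p=\dfrac1{S\cos\theta}\sum_{j=1}^r\sigma_j^2q_j$.

The first round is ordinary least squares.

**Theorem 2.** *The following hold for every $D$, with $\mathrm{opt}$ referring to $\mathcal C(\epsilon,k,B)$.*

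*(a) Run on $D$, Algorithm 1 gives $\mathcal L_D(\mathrm{clip}\,p)\le\overline\alpha_r\,\mathrm{opt}+2r\epsilon$.*

*(b) Run it on $n\ge N$ independent samples, and let $\hat g=\mathrm{sign}[p-t]$ for the empirically best threshold $t$. Then*
$$\mathbb E\,\mathcal L_D(\hat g)\le\overline\alpha_r\,\mathrm{opt}+2r\epsilon+O\big(\sqrt{N/n}\big).$$
*The cost is $O(rnN^2+n\log n)$ arithmetic operations.*

*(c) For finite $B$ and $\gamma\in(0,1)$, an $r$-round algorithm with $O(rN^2)$ queries of tolerance $\gamma^2/(100r^4NB^2)$ has loss at most $\overline\alpha_r\,\mathrm{opt}+2r\epsilon+\gamma$.*

The proof is in Section III-E. Parts (a) and (b) do not use that the inputs are binary.

Call an SQ algorithm *polynomial* if, for fixed $k$ and $B$, its number of queries and its inverse tolerance are polynomial in $d$. Let $\alpha_r^*$ be the infimum of the $\alpha$ such that, for every $\gamma>0$, some polynomial $r$-round algorithm has loss at most $\alpha\,\mathrm{opt}+\gamma+O(\epsilon)$ with probability at least $2/3$. The constant in $O(\epsilon)$ must not depend on $d$.

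**Corollary 1.** *We have $1+\frac1{4r^2}\le\alpha_r^*\le\overline\alpha_r$ for every $r$, and*
$$\alpha_r^*=1+\frac{\pi^2+o(1)}{16\,r^2}.$$
*As $\gamma\to0$, the least number of rounds in which a polynomial algorithm attains $\mathrm{opt}+\gamma+O(\epsilon)$ is $(1+o(1))\,\pi/\sqrt{32\gamma}$.*

## III. Main Technical Results

### A. Ladders

**Definition 1.** An *$r$-ladder* is a finitely supported random vector $(Y,C,P_1,\dots,P_r)$, with $Y,C\in\{-1,1\}$ and $P_j\in\mathbb R$, such that for every $j$,
$$\mathbb E[C-P_j\mid Y,P_{<j}]=0,\qquad \mathbb E[(C-P_j)P_j\mid Y,P_{<j}]\ge0. \tag{2}$$
It is *tight* if all the inequalities are equalities. Its *noise* is $\eta=\mathbb P\{Y\neq C\}$. Its *Bayes error* $\beta$ is the least 0-1 loss in predicting $Y$ from $(P_1,\dots,P_r)$.

Here $C$ will be the concept, and $P_j$ the estimate of it that becomes visible in round $j$. Define $\underline\alpha_r$ as the supremum of $\beta/\eta$ over $r$-ladders with $\eta>0$. The following lemma is proved in Appendix A.

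**Lemma 1.** *We have $\underline\alpha_r\ge1+\frac1{4r^2}$. Moreover, as $r\to\infty$ there are $r$-ladders with $\eta\to\frac12$ and $\beta-\eta\ge\frac{\pi^2-o(1)}{32r^2}$.*

Put $P_0=0$ and $P_{r+1}=C$. For $1\le j\le r+1$, define
$$Z_j=P_j-P_{j-1},\qquad W_j=(Y,Z_1,\dots,Z_{j-1}).$$

**Lemma 2.** *Every ladder can be made tight with no change in $\eta$ and an arbitrarily small change in $\beta$. A tight ladder satisfies*
$$\mathbb E[Z_{j+1}\mid W_j]=\mathbb E[Z_jZ_{j+1}\mid W_j]=0\qquad(1\le j\le r). \tag{3}$$

*Proof.* Let $s_j\ge0$ be the second expectation in (2). Take independent symmetric variables $U_j$ that equal $\pm\zeta^{-1/2}$ with total probability $\zeta$ and are zero otherwise. Replace $P_j$ by $P_j+U_j\sqrt{s_j}$. Both expectations in (2) now vanish given $(Y,P_{<j},U_{<j})$. Hence they also vanish given $Y$ and the modified earlier estimates. The vector changes with probability at most $r\zeta$, so $\beta$ changes by at most $r\zeta$.

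For (3), write $Z_{j+1}=(C-P_j)-(C-P_{j+1})$. Given $W_j$, the first term is orthogonal to $1$ and $P_j$, and thus to $Z_j$. The second term has mean zero given $W_{j+1}$. ∎

### B. Hiding a Ladder in the Boolean Cube

The next lemma, proved in Appendix B, erases all moments of degrees $3$ to $K$ while changing the second moments in a prescribed way.

**Lemma 3.** *Let $K\ge4$ and $m\ge1$ be integers, and let $M\ge1$. There is $M'\ge M$, polynomially bounded in $K,m,M$, with the following property. Let $\mu$ be a distribution on $[-M,M]^m$, and let $F$ be a positive semidefinite $m\times m$ matrix with trace at most $M^2$. Then there is a finitely supported distribution $\nu$ on $[-M',M']^m$ such that:*

1. *$\nu$ is determined by $K,m,M,F$ and the moments of $\mu$ of degree at most $K$;*
2. *$\nu$ has mean zero and second-moment matrix $(K-1)F+I$;*
3. *the moments of $(1-\frac1K)\mu+\frac1K\nu$ of degrees $3,\dots,K$ depend only on $K,m,M$.*

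**The construction:** Fix a tight ladder and a large integer $K$. In this subsection and the next, implicit constants may depend on the ladder.

Draw one sample from the ladder. We generate bit strings $X_j\in\{-1,1\}^{d_j}$ in the order $j=r+1,r,\dots,1$, starting from an empty string $X_{r+2}$. Stage $j$ uses a *key* $a_j\in\{-1,1\}^{d_j}$ and has three steps.

1. *Append.* Let $A_j=(Z_j,X_{j+1})$, a vector of length $m_j=1+d_{j+1}$.
2. *Mask.* Toss a fresh coin. With probability $1-1/K$, set $\tilde A_j=A_j$. Otherwise, draw $\tilde A_j$ afresh from a distribution $\nu_{j,W_j}$ on $[-M_j',M_j']^{m_j}$, defined below.
3. *Encode.* Put $\lambda_j=1/(KM_j')$ and $\ell_j=\lceil K/\lambda_j^2\rceil$. The string $X_j$ consists of $m_j$ groups of $\ell_j$ bits. The bits are conditionally independent, and bit $l$ of group $i$ has mean $\lambda_j\,a_{j,i}(l)\,\tilde A_j(i)$. Here $a_{j,i}\in\{-1,1\}^{\ell_j}$ is group $i$ of the key.

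For each value $\omega$ of $W_j$, we obtain $\nu_{j,\omega}$ and $M_j'$ from Lemma 3. We take $\mu$ to be the law of $A_j$ given $W_j=\omega$, and $M=\max(1,d_{j+1},\|Z_j\|_\infty)$. The matrix $F$ is block diagonal. It is zero on the coordinate $Z_j$, and on group $i$ of $X_{j+1}$ it equals
$$s_i\big(\ell_{j+1}I-a_{j+1,i}\,a_{j+1,i}^{\top}\big),\qquad s_i=\lambda_{j+1}^2\,\mathbb E\big[\tilde A_{j+1}(i)^2\mid W_j=\omega\big]\le1. \tag{4}$$
This matrix is positive semidefinite and has trace at most $d_{j+1}^2$.

Let $D_a$ be the law of $(X_1,Y)$, where $a=(a_1,\dots,a_{r+1})$. The lengths and scales do not depend on $a$ or $\omega$. Each $d_j$ is polynomially bounded in $K$ and $d_{j+1}$. So there is a constant $\Lambda$ such that $d_1\le K^{\Lambda}$ for large $K$.

**Lemma 4.** *For each $j$, conditionally on $W_j$:*

1. *the moments of $\tilde A_j$ of degree at most $K$ do not depend on $a$;*
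2. *$\tilde A_j$ has mean $(1-\frac1K)(\mathbb E[Z_j\mid W_j],0,\dots,0)$ and a diagonal second-moment matrix.*

*Moreover, for $j\le r$ the distribution $\nu_{j,\omega}$ depends on $a$ only through $a_{j+1}$.*

*Proof.* We use downward induction. At stage $r+1$ there is one coordinate and no key has been used, so the claims hold. Assume them at stage $j+1$. For any set $J$ of bit positions,
$$\mathbb E[\chi_J(X_{j+1})\mid W_{j+1}]=\chi_J(a_{j+1})\;\mathbb E\Big[\prod_{(i,l)\in J}\lambda_{j+1}\tilde A_{j+1}(i)\ \Big|\ W_{j+1}\Big]. \tag{5}$$
For $|J|\le K$, the last expectation does not depend on $a$. Since $W_{j+1}=(W_j,Z_j)$, the moments of $A_j$ of degree at most $K$ given $W_j$ depend on $a$ only through $a_{j+1}$. The same is true of $F$. This proves the claim about $\nu_{j,\omega}$.

By (5) and the induction hypothesis, the mean of each bit of $X_{j+1}$ given $W_{j+1}$ is a constant multiple of $\mathbb E[Z_{j+1}\mid W_{j+1}]$. So (3) gives
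$$\mathbb E[X_{j+1}\mid W_j]=\mathbb E[Z_jX_{j+1}\mid W_j]=0.$$
Again by (5), bits in different groups are orthogonal. Given $W_j$, group $i$ has second-moment matrix $(1-s_i)I+s_i\,a_{j+1,i}a_{j+1,i}^\top$. Adding (4) to this matrix gives $(1+(\ell_{j+1}-1)s_i)I$, which does not depend on $a$.

The second-moment matrix of $\tilde A_j$ is
$$\big(1-\tfrac1K\big)\big(\mathbb E[A_jA_j^\top\mid W_j]+F\big)+\tfrac1KI.$$
It is therefore diagonal and does not depend on $a$. The mean is as claimed because $\nu_{j,\omega}$ is centered. Lemma 3 handles the degrees $3,\dots,K$. ∎

The masks are large, but the matrices (4) vanish in the directions needed for decoding. This is why the concept remains close to a linear function.

**Lemma 5.** *For every $a$ there is a linear function $f$, with coefficient norm at most one, such that $c=\mathrm{sign}[f]$ satisfies*
$$\|c-f\|_{2,D_a}=O(K^{-1/2}),\qquad \mathcal L_{D_a}(c)\le\eta+O(1/K).$$

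*Proof.* Set $f_{r+2}=0$. Given $f_{j+1}$, let $g_j$ be the coefficient vector of $(z,x)\mapsto z+f_{j+1}(x)$. Define
$$f_j(x)=\frac1{\lambda_j\ell_j}\sum_{i=1}^{m_j}g_j(i)\,\langle a_{j,i},x_i\rangle,$$
where $x_i$ is group $i$ of $x$. The squared coefficient norm of $f_j$ is $\|g_j\|^2/(\lambda_j^2\ell_j)\le\|g_j\|^2/K$. By induction, $\|g_j\|^2\le2$. Given $\tilde A_j$, the variable $f_j(X_j)$ thus has mean $\langle g_j,\tilde A_j\rangle$ and variance at most $2/K$.

Let $\epsilon_j=\|f_j(X_j)-(C-P_{j-1})\|_2$, so that $\epsilon_{r+2}=0$. If stage $j$ is not masked, then
$$\langle g_j,\tilde A_j\rangle-(C-P_{j-1})=f_{j+1}(X_{j+1})-(C-P_j).$$
On group $i$ of $X_{j+1}$, the vector $g_j$ is a multiple of $a_{j+1,i}$, so $Fg_j=0$. By Lemma 3, the masked event contributes $\|g_j\|^2/K$ to the second moment of $\langle g_j,\tilde A_j\rangle$. It contributes $O(1/K)$ to that of $C-P_{j-1}$. The triangle inequality now gives $\epsilon_j\le\epsilon_{j+1}+O(K^{-1/2})$.

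Take $f=f_1$, so that $\|f-C\|_2=O(K^{-1/2})$. The lemma follows from the pointwise bounds $|c-f|\le|C-f|$ and $\mathbf 1\{c\ne C\}\le(C-f)^2$. ∎

**Lemma 6.** *For every query $\phi$ and every $j\le r+1$,*
$$\mathbb E_{D_a}[\phi]=\Psi+\big(1-\tfrac1K\big)^{j-1}\,\mathbb E_{\omega\sim W_j}\sum_J\hat\psi_\omega(J)\,\mu_\omega(J)\,\chi_J(a_j), \tag{6}$$
*where:*

- *$\Psi$ depends on $a$ only through $a_{\le j}$, and is nonnegative if $\phi$ is;*
- *$\hat\psi_\omega(J)$ are the Fourier coefficients of a function $\psi_\omega:\{-1,1\}^{d_j}\to[-1,1]$ that depends on $a$ only through $a_{<j}$;*
- *$\mu_\omega(J)$ depends on $a$ only through $a_{>j}$, satisfies $|\mu_\omega(J)|\le K^{-|J|}$, and does not depend on $a$ when $|J|\le K$.*

*Proof.* Let $\Psi$ be the contribution of the event that some stage $i<j$ is masked. Condition on the smallest such $i$. The example is then generated from $W_i$ and a draw from $\nu_{i,W_i}$, using the keys $a_1,\dots,a_i$. By Lemma 4 its law depends only on $a_{\le i+1}$, and $i+1\le j$.

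The complementary event has probability $(1-1/K)^{j-1}$ and is independent of $(W_j,X_j)$. Let $\psi_\omega(x)$ be the mean of $\phi$ on this event, given $W_j=\omega$ and $X_j=x$. It involves only $a_{<j}$. Expand $\psi_\omega$ in monomials and use the identity (5) at stage $j$. This gives (6) with
$$\mu_\omega(J)=\mathbb E\Big[\prod_{(i,l)\in J}\lambda_j\tilde A_j(i)\ \Big|\ W_j=\omega\Big].$$
The stated properties follow from $|\lambda_j\tilde A_j(i)|\le1/K$ and Lemma 4. ∎

### C. Proof of Theorem 1

The estimates on $\underline\alpha_r$ follow from Lemma 1. Given $\alpha<\underline\alpha_r$, use Lemma 2 to choose a tight ladder with $\beta>\alpha\eta$. Take $K=\lfloor d^{1/\Lambda}\rfloor$ and pad $X_1$ to length $d$ with constant bits. Consider an algorithm making at most $2^K$ queries of tolerance $2^{-K}$. Fix its coins and draw the keys independently and uniformly.

**Each round reveals one key.** Define a simulated run in which a query of round $j$ is answered by (6) with the terms $|J|>K$ deleted. This answer depends only on the query and $a_{\le j}$. By induction, the queries of round $j$ depend only on $a_{<j}$, and the output $h$ depends only on $a_{\le r}$.

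Fix all keys other than $a_j$. By Parseval's identity and the triangle inequality over $\omega$, the deleted part has $2$-norm at most $K^{-K}$ as a function of $a_j$. It therefore exceeds $2^{-K}$ in absolute value with probability at most $4^KK^{-2K}$. By the union bound, all simulated answers are valid except with probability $8^KK^{-2K}\le2^{-K}$.

Let the actual oracle give the simulated answer when it is valid, and the exact answer otherwise. The actual and simulated runs then agree with probability at least $1-2^{-K}$.

**The last key stays hidden.** Apply (6) with $j=r+1$ to $\phi=(1-yh(\mathbf x))/2\ge0$, where $h$ is the simulated output. The term $J=\emptyset$ is $\mathbb E_\omega\hat\psi_\omega(\emptyset)$. This is the loss of $h$ when $X_{r+1}$ is replaced by independent uniform bits and stages $1,\dots,r$ are not masked. In that experiment the input is generated from $Z_1,\dots,Z_r$ and fresh randomness alone. So this term is at least $\beta$.

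The sum of the remaining terms has $2$-norm at most $1/K$ as a function of $a_{r+1}$. It exceeds $K^{-1/2}$ in absolute value with probability at most $1/K$. Thus, with probability at least $1-2/K$, the actual output satisfies
$$\mathcal L_{D_a}(h)\ge\beta-O(K^{-1/2}). \tag{7}$$
By averaging, there is a fixed $a$ for which (7) holds with this probability over the algorithm's coins.

Choose $0<\xi<\min\{\beta-\alpha\eta,\ 1/(2\Lambda)\}$. For large $d$ we have $d^\xi\le K$ and $2/K\le d^{-\xi}$. The half-space of Lemma 5 belongs to $\mathcal C(d^{-\xi},1,1)$, so $\mathrm{opt}\le\eta+O(1/K)$. Together with (7), this proves the theorem. ∎

### D. From Normal Equations to the 0-1 Loss

We turn to Algorithm 1. At each example, and for $b\in\{0,1\}$, define
$$e_j=u_j-v_j+w_jz_j,\qquad \Delta_j(b)=4w_je_j(z_j-b).$$
The next lemma generalizes the inequality in the warm-up. It holds for arbitrary values of $q_1(\mathbf x),\dots,q_r(\mathbf x)$ and is proved in Appendix C.

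**Lemma 7.** *At every example, $0<v_j\le\min(u_j,w_j)$ and $\max(u_j,w_j)\le\sigma_j\sqrt{2j-1}$. Moreover, for $b\in\{0,1\}$,*
$$2S\cos\theta\,(1-yp(\mathbf x))_+\ \le\ 2S(1+\cos\theta)\,b+\sum_{j=1}^r\Delta_j(b). \tag{8}$$

### E. Proof of Theorem 2

Let $c$ attain $\mathrm{opt}$, and let $p^*$ be its approximating polynomial. Put $b=\mathbf 1\{Y\ne c(\mathbf X)\}$, so that $z_j-b=Y(c-q_j)/2$.

**Part (a).** The normal equations of round $j$ state that $\mathbb E[w_je_jYq]=0$ for all $q\in\mathcal P_k$. Hence
$$\mathbb E\,\Delta_j(b)=2\,\mathbb E[w_je_jY(c-p^*)]\le2\epsilon\,\|w_j\|_\infty\|e_j\|_{2,D}.$$
Let $s=\sqrt{2j-1}$. Comparing $q_j$ with the zero polynomial, and using Lemma 7 and $u_jw_j=\sigma_j^2$, we get
$$\|e_j\|_{2,D}\le\|u_j+w_j/2\|_\infty\le\sigma_j\Big(s+\frac1{2s}\Big).$$
Since $\|w_j\|_\infty\le\sigma_js$, it follows that $\mathbb E\,\Delta_j(b)\le4j\sigma_j^2\epsilon$. Take expectations in (8) and apply (1):
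$$\mathcal L_D(\mathrm{clip}\,p)\le\frac{2S(1+\cos\theta)\,\mathrm{opt}+4rS\epsilon}{4S\cos\theta}\le\overline\alpha_r\,\mathrm{opt}+2r\epsilon.$$
The last step uses $\cos\theta\ge\frac12$.

**Part (b).** Apply the same argument to the empirical distribution $\hat D$, with the same $c$ and $p^*$. We have $\mathbb E\,\mathcal L_{\hat D}(c)=\mathrm{opt}$, and $\mathbb E\|c-p^*\|_{2,\hat D}\le\epsilon$ by Jensen's inequality.

As in Kalai et al. (2008), $\mathrm{clip}\,p$ is the average of $\mathrm{sign}[p-t]$ over uniform $t\in[-1,1]$, so the best threshold does at least as well. Signs of polynomials in $\mathcal P_k$ have VC dimension at most $N$. For such a class, the expected maximum difference between empirical and true loss is $O(\sqrt{N/n})$ (Vershynin, 2018, Section 8.3). Each regression costs $O(nN^2)$, and the threshold is found by sorting.

**Part (c).** The objective of round $j$ is
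$$Q(q)=Q(0)-\mathbb E\big[w_j(u_j-v_j+w_j/2)\,Yq\big]+\tfrac14\mathbb E[w_j^2q^2].$$
Its coefficients are the means of $w_j(u_j-v_j+w_j/2)Y\chi_J$ and $w_j^2\chi_J\chi_{J'}$. These functions are known after round $j-1$ and are bounded by $2r$. One batch of $N+N^2$ queries of tolerance $\tau$ therefore estimates their means within $2r\tau$.

Project the estimated Gram matrix onto the positive semidefinite cone, which does not increase its Frobenius error. Let $q_j$ minimize the estimated objective over coefficient vectors of norm at most $B$. On this ball, the gradient has error at most $3rNB\tau$. First-order optimality against $p^*$, and against $0$ together with convexity, gives
$$\mathbb E[w_je_jY(p^*-q_j)]\le6rNB^2\tau,\qquad \|e_j\|_{2,D}^2\le Q(0)+3rNB^2\tau.$$
So the bound on each $\mathbb E\,\Delta_j(b)$ in part (a) increases by at most $12rNB^2\tau+5rB\sqrt{N\tau}$. Since $4S\cos\theta\ge1$, the stated tolerance increases the final loss by at most $\gamma$. ∎

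*Proof of Corollary 1.* The bounds on $\alpha_r^*$ follow from Theorems 1 and 2(c), because $\overline\alpha_r=1+\theta^2/4+O(\theta^4)$.

The class contains both constant functions, so $\mathrm{opt}\le\frac12$. Theorem 2(c) therefore gives an additive excess of at most $(\pi^2+o(1))/(32r^2)+O(\epsilon)$. Conversely, apply Lemma 2, Lemma 5 and (7) to the second family in Lemma 1. This gives an excess of at least $(\pi^2-o(1))/(32r^2)$ on instances with $\epsilon\to0$. Solving for $r$ completes the proof. ∎

## Conclusion

For polynomially approximated concepts, every polynomial SQ learner with a bounded number of rounds loses a constant factor in $\mathrm{opt}$. The best factor with $r$ rounds is $1+(\pi^2/16+o(1))/r^2$, and one weighted least-squares regression per round attains it. The exact value of $\alpha_r^*$ for each fixed $r$ is not determined here. The lower bound also uses input distributions under which linear functions have heavy tails, so it leaves open whether fewer rounds suffice for uniform or Gaussian inputs.

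## Appendix A. Proof of Lemma 1

Both ladders live on a finite measure space, normalized at the end. The space consists of a *core* and *shells* $1,\dots,r$. Let $I_j$ be the union of the core and the shells $j,\dots,r$, so that $I_{r+1}$ is the core.

We always take $P_j=C$ outside $I_j$, and $P_j$ constant on $I_{j+1}$. Then $C-P_j$ is supported on $I_j$, where $P_{<j}$ is constant. So (2) reduces to the following conditions for each label $y$:
$$\int_{Y=y}(C-P_j)=0,\qquad \int_{Y=y}(C-P_j)P_j\ge0. \tag{9}$$

**A symmetric ladder.** Fix $\zeta>0$ and put $s_j=j+\zeta$. In each of the following parts, $C$ is a uniform sign.

- The core has mass $1/s_r$, and $Y=C$ on it.
- Shell $j$ has a noisy part of mass $4$, on which $Y$ is an independent uniform sign and $P_j=C/2$.
- Shell $j$ also has a clean part of mass $\frac1{s_j(s_j-1)}$, on which $Y=C$ and $P_j=s_jC$.

Set $P_j=0$ on $I_{j+1}$. The clean masses telescope, giving $\int_{I_{j+1}}YC=1/s_j$. Therefore
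$$\int(C-P_j)Y=\frac1{s_j}+\frac{1-s_j}{s_j(s_j-1)}=0,\qquad \int(C-P_j)P_j=1+\frac{(1-s_j)s_j}{s_j(s_j-1)}=0.$$
Negating all variables preserves the measure, so also $\int(C-P_j)=\int(C-P_j)P_jY=0$. This proves (9).

The event $Y\ne C$ has mass $2r$. Any predictor based on $P_1,\dots,P_r$ errs on half of each noisy part and half of the core. Hence $\beta/\eta\ge1+\frac1{4r(r+\zeta)}$. Letting $\zeta\to0$ proves the first claim.

**A skewed ladder.** Here we let $Y$ and $C$ take values in $\{0,1\}$. Applying $t\mapsto2t-1$ to all variables afterwards preserves (9). Take $g>0$ and numbers $n_0>n_1>\dots>n_r=0$.

- The core has atoms $(C,Y)=(1,1),(0,1),(0,0)$, of masses $g$, $1$ and $1+g$.
- Shell $j$ has atoms $(C,Y)=(1,1),(1,0),(0,0)$, each of mass $n_{j-1}-n_j$.

Fix $j$ and abbreviate
$$n=n_j,\qquad m=n_{j-1}-n_j,\qquad t=g+n+\frac m2,\qquad b=\frac t{1+t},\qquad x=g+bn.$$
Set $P_j=b$ on $I_{j+1}$. On shell $j$, set $P_j=(1+b)/2$ where $C=1$, and $P_j=-x/m$ where $C=0$. Since $t(1-b)=b$,
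$$\int_{Y=1}(C-P_j)=(g+n)(1-b)-b+\tfrac m2(1-b)=0,$$
$$\int_{Y=0}(C-P_j)=n(1-b)-(1+g+n)b+\tfrac m2(1-b)+x=0.$$

In the second condition of (9) we may therefore replace the factor $P_j$ by $P_j-b$, after which only shell $j$ contributes. For label $1$ the integral is $m(1-b)^2/4\ge0$. For label $0$ it is
$$\frac{m(1-b)^2}4-x\Big(\frac xm+b\Big).$$
If $x\le m(\frac12-b)$, the subtracted term is at most $m(1-2b)/4$, and the integral is nonnegative. Multiplying by $1+t$ shows that $x\le m(\frac12-b)$ is equivalent to
$$g+t^2\le m/2. \tag{10}$$

This is a discrete Riccati inequality, and the constant $\pi$ comes from the blow-up time of its solution. Fix $0<\Theta<\pi/2$ and $0<\vartheta<1$, and set
$$\varphi=\Theta/r,\qquad \sqrt g=\vartheta\varphi/2,\qquad n_j=\sqrt g\,\tan\big((r-j)\varphi\big).$$
Write $T=\tan((r-j)\varphi)$. Convexity of the tangent gives
$$m/2\ge\tfrac12\sqrt g\,\varphi\,(1+T^2)=g(1+T^2)/\vartheta.$$
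Also $m=O(g)$ and $T=O(1)$, with constants depending only on $\Theta$ and $\vartheta$. Hence $g+t^2=g(1+T^2)+O(g^{3/2})$. So (10) holds for every $j$ once $r$ is large.

The total mass is $2+2g+3n_0=2+o(1)$, and the event $Y\neq C$ has mass $1+n_0$. On the core, the vector $(P_1,\dots,P_r)$ is constant and each label has mass $1+g$. In each shell, the two atoms with $C=1$ have the same vector and opposite labels. Every predictor therefore errs on mass at least $1+g+n_0$. Thus $\eta\to\frac12$ and
$$\beta-\eta\ge\frac g{2+o(1)}=\frac{\vartheta^2\Theta^2-o(1)}{8r^2}.$$
Letting $\vartheta\to1$ and $\Theta\to\pi/2$ sufficiently slowly with $r$ completes the proof. ∎

## Appendix B. Proof of Lemma 3

**Second moments.** Let $\nu_1$ be obtained by choosing a uniform column of $F^{1/2}$ and multiplying it by $\pm\sqrt{2m(K-1)}$, with a uniform sign. It has mean zero and second-moment matrix $2(K-1)F$. The measure
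$$\mu'=\big(1-\tfrac1K\big)\mu+\tfrac1{2K}\nu_1$$
has mass below one and is supported on $[-M_1,M_1]^m$, where $M_1=\sqrt{2mK}\,M$. Its moments satisfy $|\mu'_{\mathbf i}|\le M_1^{|\mathbf i|}$ for every multi-index $\mathbf i$. It remains to place mass $1/(2K)$.

**Isolating one moment.** Let $T_n$ be the Chebyshev polynomials, and let $t$ be uniform on the zeros of $T_{K+1}$. Discrete orthogonality states that $\mathbb E[T_n(t)T_{n'}(t)]=\frac12\mathbf 1\{n=n'\}$ for $1\le n\le K$ and $0\le n'\le K$. In particular, $\mathbb E t=0$ and $\mathbb E t^2=\frac12$.

Let $c_{n,s}$ be the coefficient of $t^s$ in $T_n$. The identity $T_n^{(s+2)}(0)=(s^2-n^2)T_n^{(s)}(0)$, with $|T_n(0)|\le1$ and $|T_n'(0)|\le n$, gives $|c_{n,s}|\le n^s$. Define $\varphi_0=1$ and $\varphi_s=2\sum_{n=1}^Kc_{n,s}T_n$ for $1\le s\le K$. For $s\ge1$ we have $\mathbb E[\varphi_sT_n]=c_{n,s}$ for all $0\le n\le K$. Consequently, for $s\ge1$,
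$$\mathbb E[\varphi_s(t)\,t^i]=\mathbf 1\{i=s\}\quad(0\le i\le K),\qquad |\varphi_s(t)|\le(2K^2)^s. \tag{11}$$

Put $H=4K^4mM_1$, $M'=KH^3$ and $\kappa=4/(KM'^2)$. Take independent copies $t_0,\dots,t_m$ of $t$, and define
$$V=M't_0\,(t_1,\dots,t_m),\qquad \Phi_{\mathbf i}=(M')^{-|\mathbf i|}\,\varphi_{|\mathbf i|}(t_0)\prod_{l=1}^m\varphi_{i_l}(t_l)\qquad(3\le|\mathbf i|\le K).$$
Then $\mathbb E[\Phi_{\mathbf i}V^{\mathbf j}]=\mathbf 1\{\mathbf i=\mathbf j\}$ whenever $|\mathbf j|\le K$. Indeed, the factor involving $t_0$ vanishes unless $|\mathbf i|=|\mathbf j|$. If the degrees agree but $\mathbf i\ne\mathbf j$, then $j_l<i_l$ for some $l$, and that factor vanishes by (11).

**Cancelling the higher moments.** There are at most $m^s$ multi-indices of degree $s$, so
$$\Big|\sum_{3\le|\mathbf i|\le K}\mu'_{\mathbf i}\Phi_{\mathbf i}\Big|\le\sum_{s\ge3}\Big(\frac H{M'}\Big)^s\le\frac{2H^3}{M'^3}=\frac\kappa2 .$$
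Hence $\kappa-\sum\mu'_{\mathbf i}\Phi_{\mathbf i}$ is a nonnegative density with respect to the law of $(t_0,\dots,t_m)$. Let $\mu''$ be the image of this measure under $V$. It has mass $\kappa\le\frac1{2K}$, first moments zero, and second-moment matrix $\frac14\kappa M'^2I=I/K$. For $3\le|\mathbf j|\le K$, its moment of index $\mathbf j$ is $\kappa\,\mathbb E V^{\mathbf j}-\mu'_{\mathbf j}$.

Let $\nu$ be $\frac12\nu_1+K\mu''$, together with mass $\frac12-K\kappa$ at the origin. Claims 1 and 2 hold by construction. The moments of $(1-\frac1K)\mu+\frac1K\nu$ of degrees $3,\dots,K$ equal $\kappa\,\mathbb E V^{\mathbf j}$, which proves claim 3. ∎

## Appendix C. Proof of Lemma 7

**The weights.** In round $j$, write $u,w,\rho$ for the values with index $j-1$. The numbers $R+\rho$ and $R-\rho$ are positive and have product $\delta_j^2$. By the Cauchy–Schwarz inequality,
$$(R+|u+\rho|)(R+|w-\rho|)\ge\big(u+(R+\rho)\big)\big(w+(R-\rho)\big)\ge(\sqrt{uw}+\delta_j)^2=\sigma_j^2.$$
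Hence $\kappa_j\le1$. In the first round, $\kappa_1=1$ and $u_1=v_1=w_1=\sigma_1$. For $j\ge2$,
$$\frac{u_j}{w_j}\le\frac{u+2R}{\max(w,R)}\le\frac uw+2,$$
and likewise with $u$ and $w$ exchanged. Both ratios are therefore at most $2j-1$. Together with $u_jw_j=\sigma_j^2$, this gives the bound on $u_j$ and $w_j$. The bound on $v_j$ is immediate.

The update rule also gives
$$(u_j-v_j)^2=\kappa_j^2(u+\rho)^2,\qquad (v_j-w_j)^2=\kappa_j^2(\rho-w)^2,\qquad v_j^2=\kappa_j^2(\rho^2+\delta_j^2). \tag{12}$$

**The sine weights.** Let $S'=\sum_{j=1}^r\delta_j^2$. Since $\sigma_0=0$ and $\sigma_{r+1}=\sigma_r$, summation by parts gives
$$S'=\sum_{j=1}^r\sigma_j(2\sigma_j-\sigma_{j-1}-\sigma_{j+1})=2(1-\cos\theta)S.$$
Define
$$G(b)=(4S-S')\,b+\sum_j\Delta_j(b),\qquad L=4\sum_j\sigma_j^2z_j-S'.$$
Then $G(b)$ is the right side of (8), and $L=2S\cos\theta\,(1-yp)$. We must show that $G(b)\ge L$ and $G(b)\ge0$.

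Using $\rho_j+v_j=2w_jz_j$ and $u_jw_j=\sigma_j^2$, we can write $\Delta_j(b)$ in two ways:
$$\Delta_j(b)=(\rho_j-bw_j)^2-(v_j-bw_j)^2+4\sigma_j^2(z_j-b), \tag{13}$$
$$\Delta_j(b)=(u_j+\rho_j-bw_j)^2-(u_j-v_j+bw_j)^2. \tag{14}$$

**Proof that $G(b)\ge L$.** By (12) and $\kappa_j\le1$,
$$(v_j-bw_j)^2\le(\rho_{j-1}-bw_{j-1})^2+(1-b)\delta_j^2.$$
Summing (13) and telescoping gives $\sum_j\Delta_j(b)\ge4\sum_j\sigma_j^2z_j-4Sb-(1-b)S'$. This is the required inequality.

**Proof that $G(0)\ge0$.** By (12), $(u_j-v_j)^2\le(u_{j-1}+\rho_{j-1})^2$. So the sum of (14) is at least $(u_r+\rho_r)^2\ge0$.

**Proof that $G(1)\ge0$.** Expanding the square and applying (12),
$$\begin{aligned}(u_j-v_j+w_j)^2-2\sigma_j^2&=(u_j-v_j)^2+(v_j-w_j)^2-v_j^2\\&=\kappa_j^2\big[(u_{j-1}+\rho_{j-1}-w_{j-1})^2+2\sigma_{j-1}^2-\delta_j^2\big].\end{aligned}$$
For $j=1$ we have $\kappa_1=1$. For $j\ge2$ the bracket is nonnegative, because $\delta_j\le\sigma_1\le\sigma_{j-1}$. In both cases, dropping $\kappa_j^2$ gives an upper bound. Summing (14) and telescoping now yields
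$$\sum_j\Delta_j(1)\ge-\sum_j\big(2\sigma_j^2+2\sigma_{j-1}^2-\delta_j^2\big)\ge-(4S-S').$$
Thus $G(1)\ge0$, and (8) follows. ∎
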